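# Realization Conditions for Higher-Order Tangent Sets of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which sets can occur as the higher-order contingent and adjacent sets of a convex set with nonempty interior. For a fixed sequence of directions in a separable normed space, four elementary conditions are necessary and sufficient for prescribing both kinds of sets at all orders simultaneously. For semialgebraic data in $\mathbb R^n$, we also give necessary and sufficient conditions for prescribing both second-order sets in all directions simultaneously. At the third order, we show that conditions involving only finitely many directions at a time cannot do this.

**Keywords:** The $m^{th}$-order contingent set, the $m^{th}$-order adjacent set, convex set, realization condition.

## 1 Introduction

Higher-order tangent sets carry the information on curvature that enters higher-order optimality conditions. They go back to Hoffmann and Kornstaedt (Ref. 1), and Aubin and Frankowska (Ref. 2) used them to differentiate set-valued maps. In many applications the set to be approximated is convex.

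At the first order, the convex case is fully understood: the contingent and adjacent cones coincide, and every closed convex cone occurs. At the second order, some properties and some counterexamples are known. In Ref. 3, Cominetti showed that a nonempty second-order tangent set in a direction $v$ has the recession cone $T_v$ and is contained in it, where $T_v$ is the tangent cone at $v$ to the first-order tangent cone. In Refs. 4-5, Bonnans, Cominetti and Shapiro discussed convex sets whose second-order sets are empty or different from each other, and one whose second-order contingent set is not convex.

Less is known at higher orders. In Ref. 6, Li, Teo and Yang proved that the adjacent sets of a convex set are convex, and that they equal the contingent sets when all the directions point to elements of the set. They deduced Fritz John conditions for concave set-valued problems. In Refs. 7-8, Penot and Gorokhovik studied higher-order tangent cones of general sets and the associated optimality conditions. In Ref. 9, Le computed second-order tangent sets of semialgebraic sets with smooth branches.

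These works pass from a set to its tangent sets. The list of properties in Section 3 of Ref. 6 suggests the opposite question: which families of sets are the higher-order tangent sets of some convex set? To our knowledge, it has not been studied. A first-order question of this type for algebraic varieties was answered in Ref. 10. We obtain three results.

- Along a fixed sequence of directions, we characterize all possible contingent and adjacent sets of all orders, for convex sets with nonempty interior in a separable normed space (Theorem 4.1). In particular, $\mathbb R\times\operatorname{epi}g$ is a third-order contingent set of a convex set for every Lipschitz function $g$ on $\mathbb R^n$, and the analogue of Cominetti's recession formula can fail at every order from the third on.
- For semialgebraic data in $\mathbb R^n$, we characterize the pairs of second-order contingent and adjacent sets in all directions at once (Theorem 5.1). For adjacent sets alone, a $G_\delta$ graph is enough (Theorem 5.2).
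- At the third order, there are semialgebraic data in $\mathbb R^3$ which can be realized on every finite set of first directions, but not on all of them (Theorem 6.1).

The paper is arranged as follows. Section 2 states two realization problems. Section 3 collects the necessary conditions. Sections 4 and 5 prove their sufficiency for the first and the second problem, respectively. Section 6 treats the third order.

## 2 Realization Problems and Preliminaries

Let $X$ be a real normed space with closed unit ball $\mathbb B$ and dual $X^*$. A set is *solid* if its interior is nonempty. The reference point is always the origin. The tangent cone of a convex set $K\ni0$ is $T=\operatorname{cl}\bigcup_{t>0}tK$. If $K$ is solid, then $\operatorname{int}T=\bigcup_{t>0}t\operatorname{int}K$. For $v\in T$, put $T_v=\operatorname{cl}(T+\mathbb Rv)$.

An *arc* is a polynomial map $\alpha:\mathbb R\to X$ with $\alpha(0)=0$. Its *leading coefficient* is its nonzero coefficient of lowest degree. Given directions $v_1,v_2,\dots\in X$, write

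$$\gamma_{m,w}(h)=hv_1+\cdots+h^{m-1}v_{m-1}+h^mw .$$

A property of $h$ holds *eventually* if it holds for all small $h>0$, and *frequently* if it holds along some sequence $h\to0^+$.

**Definition 2.1.** (Ref. 2) The $m^{th}$-order adjacent and contingent sets of $K$ are

$$T_K^{\flat(m)}(0,v_1,\dots,v_{m-1})=\{w\mid \lim_{h\to0^+}h^{-m}d(\gamma_{m,w}(h),K)=0\},$$

$$T_K^{(m)}(0,v_1,\dots,v_{m-1})=\{w\mid \liminf_{h\to0^+}h^{-m}d(\gamma_{m,w}(h),K)=0\}.$$

**Definition 2.2.** A set $B$ is *star-shaped about* a set $A$ if $[a,b]\subset B$ for all $a\in A$ and $b\in B$.

In the first problem, we are given directions $v_m$ and sets $A_m,B_m\subset X$, and we seek a solid convex set $K\ni0$ such that

$$T_K^{\flat(m)}(0,v_1,\dots,v_{m-1})=A_m,\qquad T_K^{(m)}(0,v_1,\dots,v_{m-1})=B_m,\qquad\forall m\ge1. \tag{1}$$

In the second, we are given maps $A,B:X\to2^X$, and we seek a solid convex set $K\ni0$ such that

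$$T_K^{\flat(2)}(0,v)=A(v),\qquad T_K^{(2)}(0,v)=B(v),\qquad\forall v\in X. \tag{2}$$

The letter $C$ will stand for either $A$ or $B$.

**Remark 2.1.** Replacing $K$ by $\mathbb B\cap\operatorname{cl}K$ changes no tangent set, so a solution can always be made closed and bounded. In finite dimensions, every convex set containing $0$ is solid in its linear span. Taking $K=\operatorname{Graph}(F)$, our results describe the higher-order derivatives of set-valued maps with solid convex graphs.

## 3 Properties of Higher-Order Tangent Sets

In this section, $K\ni0$ is a solid convex set with tangent cone $T$. The results are routine extensions of facts in Refs. 2-6. We prove them in the form needed later.

**Lemma 3.1.** Let $C$ be an $m^{th}$-order adjacent (contingent) set of $K$. Then $C=\operatorname{cl}\operatorname{int}C$. For each $w\in\operatorname{int}C$, there is $c>0$ such that $\gamma_{m,w}(h)+ch^m\mathbb B\subset K$ eventually (frequently).

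**Proof.** Let $w\in C$ and $e\in\operatorname{int}T$. Choose $t,\rho>0$ with $te+\rho\mathbb B\subset K$. There are points $y_h=\gamma_{m,w}(h)+o(h^m)$ in $K$ for all small $h$ (along a sequence). With $\theta=h^m/t$, the set $K$ contains

$$(1-\theta)y_h+\theta(te+\rho\mathbb B)=\gamma_{m,w+e}(h)+o(h^m)+(\rho/t)h^m\mathbb B .$$

So $w+e$ has the stated property and belongs to $\operatorname{int}C$. The set $C$ is closed, and $e$ can be arbitrarily small. Every interior point of $C$ has the form $w+e$, and both assertions follow. □

**Proposition 3.1.** If (1) holds, then the following conditions hold for all $m\geq 1$.

**(H1)** $T:=A_1=B_1$ is a solid closed convex cone, and $A_m=T$ if $v_1=\cdots=v_{m-1}=0$. The sets $A_m\subset B_m$ are closed, $A_m$ is convex, and $B_m$ is star-shaped about $A_m$.

**(H2)** $A_m\subset T_T^{\flat(m)}(0,v_1,\dots,v_{m-1})$ and $B_m\subset T_T^{(m)}(0,v_1,\dots,v_{m-1})$.

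**(H3)** For $C=A,B$, we have $C_{m+1}=X$ if $v_m\in\operatorname{int}C_m$, and $C_{m+1}=\emptyset$ if $v_m\notin C_m$.

**(H4)** For $j<m$ and $t\ge0$,

$$A_m+t(A_j-v_j)\subset A_m,\qquad A_m+t(B_j-v_j)\subset B_m,\qquad B_m+t(A_j-v_j)\subset B_m .$$

**Proof.** An adjacent vector can be approximated along any sequence $h\to0^+$, in particular along one that serves a given contingent vector. Taking convex combinations of the approximating points gives the convexity statements in (H1). The rest of (H1) is immediate, and (H2) follows from $K\subset T$. Since $\gamma_{m+1,w}(h)=\gamma_{m,v_m}(h)+o(h^m)$, Definition 2.1 and Lemma 3.1 give (H3).

For (H4), let $y_h=\gamma_{m,w}(h)+o(h^m)$ and $z_h=\gamma_{j,a}(h)+o(h^j)$ belong to $K$ for the same values of $h$. For small $h$, the set $K$ then contains

$$y_h+th^{m-j}(z_h-y_h)=\gamma_{m,\,w+t(a-v_j)}(h)+o(h^m).\qquad\square$$

**Proposition 3.2.** If (2) holds, then the following conditions hold for $C=A,B$.

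**(S1)** $T:=A(0)=B(0)$ is a solid closed convex cone. The sets $A(v)\subset B(v)$ are closed, $\operatorname{Graph}(A)$ is convex, and $\operatorname{Graph}(B)$ is star-shaped about $\operatorname{Graph}(A)$.

**(S2)** $C(tv)=t^2C(v)$ for $t>0$.

**(S3)** $C(v)=X$ for $v\in\operatorname{int}T$, and $C(v)=\emptyset$ for $v\notin T$.

**(S4)** $C(v)+T_v\subset C(v)\subset T_v$ for $v\in T$.

**Proof.** Condition (S1) is proved like (H1), and (S2) follows by replacing $h$ with $th$. Both second-order sets of $T$ at $(0,v)$ equal $T_v$ when $v\in T$. So (S3) and (S4) follow from (H2)-(H4). □

Condition (S4) consists of Cominetti's inclusions.

## 4 Realization Conditions for Problem (1)

We shall build $K$ from countably many arcs. The first lemma decides when another arc stays outside the convex hull of finitely many of them.

**Lemma 4.1.** Let $\beta$ be a nonzero arc, and let $\lambda\in X^*$ vanish at its leading coefficient. Let $\alpha_1,\dots,\alpha_k$ be arcs such that $\lambda$ is negative at the leading coefficient of each $\alpha_i-\beta$. Let $M\subset X\setminus\{0\}$ be bounded, and suppose that

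$$\sup\Big\{\lambda(x)\ \Big|\ x\in M\setminus\bigcup_i\alpha_i((0,\delta])\Big\}<0,\qquad\forall\delta>0. \tag{3}$$

Then $\beta(h)\notin\operatorname{conv}(M\cup\{0\})$ eventually.

**Proof.** By (3), $\lambda$ is negative at every nonzero point of the convex hull. Since $\beta(h)\neq0$ eventually, the claim is clear if $\lambda(\beta(h))\ge0$ eventually.

Otherwise, $\lambda(\beta(h))=-ch^q+O(h^{q+1})$ with $c>0$, where $q$ exceeds the degree $p$ of the leading term of $\beta$. Choose $\nu\in X^*$ with $\nu(\beta(h))=h^p+O(h^{p+1})$. Define $g$ on a small interval $[0,r_0]$ by $g(\nu(\beta(h)))=-\lambda(\beta(h))$. Then

$$g'(\nu(\beta(h)))=(cq/p)h^{q-p}(1+O(h)).$$

This rational function of $h$ is increasing for small $h>0$. So, for small $r_0$, the function $g$ is convex and $C^1$, with $g(0)=g'(0)=0$.

For $0<r\le r_0$, let $g_r$ equal $0$ on $(-\infty,0]$, equal $g$ on $[0,r]$, and equal the tangent line of $g$ at $r$ on $[r,\infty)$. The function $\Phi_r=\lambda+g_r\circ\nu$ is convex and $C^1$, and its derivative at $0$ is $\lambda$. It vanishes at $0$ and eventually at $\beta(h)$. Moreover,

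$$\Phi_r\le\Phi_{r_0},\qquad\Phi_r\le\lambda+g'(r)|\nu| . \tag{4}$$

By the mean value theorem,

$$\Phi_{r_0}(\alpha_i(s))=\lambda(\alpha_i(s)-\beta(s))+o(\|\alpha_i(s)-\beta(s)\|).$$

Hence there is $\delta>0$ such that $\Phi_{r_0}<0$ on $\bigcup_i\alpha_i((0,\delta])$. For this $\delta$, it follows from (3) and (4) that $\Phi_r<0$ on all of $M$ when $r$ is small. By convexity, $\Phi_r<0$ at every nonzero point of $\operatorname{conv}(M\cup\{0\})$, which proves the claim. □

Now let $X$ be separable, let (H1)-(H4) hold, and let $T\ne X$. If $m\ge2$ and $C_m\neq\emptyset$, then $v_1\in T$ by (H3), so that $T\subset A_1-v_1$. Thus (H4) gives

$$C_m+T\subset C_m,\qquad C_m+\operatorname{int}T\subset\operatorname{int}C_m,\qquad C_m=\operatorname{cl}\operatorname{int}C_m,\qquad\forall m\geq 1. \tag{5}$$

Fix a countable dense set $D\subset X$. For $m\ge1$ and $w\in D$, put the arc $\gamma_{m,w}$, together with its label $(m,w)$, into the family

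$$\mathcal A\ \text{ if }w\in\operatorname{int}A_m,\qquad\mathcal B\ \text{ if }w\in\operatorname{int}B_m,\qquad\mathcal A'\ \text{ if }w\notin A_m,\qquad\mathcal B'\ \text{ if }w\notin B_m .$$

Note that $\mathcal B'\subset\mathcal A'$. By (H2) and Lemma 3.1, applied to $T$, we can fix the following subsets of $\operatorname{int}T$:

- for each $\alpha\in\mathcal A$, a set $M_\alpha=\alpha((0,\delta_\alpha])$ with $\delta_\alpha>0$;
- for each $\eta\in\mathcal B$, the image $N_\eta$ under $\eta$ of a positive sequence tending to $0$;
- a closed ball $U$ such that the concentric ball of twice the radius lies in $T$.

**Proposition 4.1.** Let $M$ be the union of $U$, a finite subset of $\operatorname{int}T$ and finitely many sets $M_\alpha$.

(i) Every $\beta\in\mathcal A'$ is eventually outside $\operatorname{conv}(M\cup\{0\})$.

(ii) For every $\eta\in\mathcal B$, every $\beta\in\mathcal B'$ is eventually outside $\operatorname{conv}(M\cup N_\eta\cup\{0\})$.

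**Proof.** Put $C=A$ in case (i) and $C=B$ in case (ii). Then $\beta=\gamma_{m,w}$ with $w\notin C_m$. Both hulls lie in $T$, so the result is clear if the leading coefficient of $\beta$ is not in $T$. By (H1) and (H2), this covers the case $v_1=\cdots=v_{m-1}=0$. We may therefore assume that the leading coefficient is $v_p\in T$ with $p<m$. Then $0\in T=A_p$.

Consider the finitely many arcs $\gamma_{j,a}$ that occur in $M$, together with $\eta$ in case (ii). Call such an arc *low* if $j<m$ and *high* if $j\ge m$. Fix a small $e\in\operatorname{int}T$, and form a list of points, each with an order:

- the point $0$, of order $p$;
- for each low arc $\gamma_{j,a}$, the point $a-e$, of order $j$;
- for each high arc, its coefficient of $h^m$, of order $m$.

By the choice of $e$ and by (H3), each listed point of order $l$ lies in $A_l$. The only possible exception is the point coming from $\eta$, which lies in $B_l$. Denote the listed points of order less than $m$ by $a_i$, and their orders by $j_i$. For $l\le m$, put

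$$Q_l=T+\sum_{j_i<l}\mathbb R_+(a_i-v_{j_i}).$$

Since there is at most one exceptional point, (H1), (H4) and (5) give

$$\operatorname{conv}\{\text{listed points of order }l\}+Q_l\subset C_l . \tag{6}$$

We claim that there is a nonzero $\lambda\in X^*$ such that $\lambda\le0$ on $Q_m$, and $\lambda(c)<\lambda(w)$ for every listed point $c$ of order $m$. If there is a high arc, it suffices to separate $w$ strictly from the closure of the convex set in (6) with $l=m$.

If there is no high arc, it suffices to show that $-e$ is not in the solid convex cone $Q_m$. Suppose that

$$-e=\tau+\sum_i t_i(a_i-v_{j_i}),\qquad\tau\in T,\quad t_i\ge0 .$$

Since $T\ne X$, some $t_i$ is positive. Let $l$ be the largest $j_i$ with $t_i>0$, and let $t=\sum_{j_i=l}t_i$. Dividing by $t$ and using (6), we obtain $v_l-e/t\in C_l$. Then $v_l\in\operatorname{int}C_l$ by (5). Repeated use of (H3) gives $C_m=X$, which contradicts $w\notin C_m$. The claim is proved.

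Both $v_p$ and $-v_p$ lie in $Q_m$, so $\lambda(v_p)=0$. Also, $\lambda<0$ on $\operatorname{int}T$ and $\sup_U\lambda<0$, which gives (3). For a low arc $\gamma_{j,a}$, the leading coefficient of $\gamma_{j,a}-\beta$ is $a-v_j$, and $\lambda(a-v_j)\le\lambda(e)<0$. For a high arc with listed point $c$, it is $c-w$, and $\lambda(c-w)<0$. Lemma 4.1 now applies. □

**Theorem 4.1.** Let $X$ be a separable normed space. Problem (1) has a solution if and only if (H1)-(H4) hold.

**Proof.** Necessity is Proposition 3.1. If $T=X$, then all the sets equal $X$ by (H3), and $K=\mathbb B$ is a solution. Let $T\neq X$.

Enumerate $\mathcal A$, $\mathcal B$ and $\mathcal A'$ as $(\alpha_k)$, $(\eta_k)$ and $(\beta_k)$, repeating each arc infinitely often. Starting from $K_0=\operatorname{conv}(U\cup\{0\})$, we construct

$$K_k=\operatorname{conv}\big(K_{k-1}\cup\alpha_k((0,\delta_k])\cup\{\eta_k(s_k)\}\big),$$

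where $0<\delta_k\le\delta_{\alpha_k}$, $0<s_k<1/k$ and $\eta_k(s_k)\in N_{\eta_k}$. We also choose $r_k\in(0,1/k)$ and put

$$E_k=\begin{cases}\beta_k((0,r_k]),&\text{if }\beta_k\in\mathcal B',\\ \{\beta_k(r_k)\},&\text{otherwise}.\end{cases}$$

The requirement is that $K_k$ be disjoint from $E_1,\dots,E_k$. Each $K_k$ is closed, since it is the convex hull of a closed ball and a compact subset of a finite-dimensional subspace.

Suppose that step $k-1$ is complete. By Proposition 4.1(ii), there is $h^*>0$ such that $\beta_i((0,h^*])$ is disjoint from $\operatorname{conv}(K_{k-1}\cup M_{\alpha_k}\cup N_{\eta_k})$ for all $i<k$ with $\beta_i\in\mathcal B'$. These initial pieces are thus disjoint from $K_k$ for any choice of $\delta_k$ and $s_k$.

The remaining points of $E_1\cup\cdots\cup E_{k-1}$ lie in a compact subset of this union. It has a distance $d>0$ from $K_{k-1}$. Choose $\delta_k$ and $s_k$ so that the new points have norm at most $d/2$. Then $K_k\subset K_{k-1}+(d/2)\mathbb B$, so $K_k$ is disjoint from $E_1,\dots,E_{k-1}$. Proposition 4.1(i) now provides $r_k$.

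The set $K=\bigcup_kK_k$ is solid and convex. The arcs of $\mathcal A$ are eventually in $K$, and those of $\mathcal B$ are frequently in $K$. By (5), $A_m$ and $B_m$ are contained in the adjacent and contingent sets of $K$, respectively.

The arcs of $\mathcal A'$ are frequently outside $K$, and those of $\mathcal B'$ are eventually outside $K$. By Lemma 3.1, every point of $D$ interior to the $m^{th}$-order adjacent (contingent) set lies in $A_m$ (in $B_m$). Such points are dense in that tangent set, and (1) follows. □

**Corollary 4.1.** Let $X$ be separable, let $v\ne0$, and let $B\subset X$ be nonempty and closed.

(i) $B=T_K^{(2)}(0,v)$ for some solid convex set $K\ni0$ if and only if $B+Q\subset B\subset Q$ for some solid closed convex cone $Q\supset\mathbb Rv$.

(ii) For $m\ge3$, $B=T^{(m)}_K(0,v,v_2,\dots,v_{m-1})$ for some solid convex set $K\ni0$ and some $v_2,\dots,v_{m-1}$ if and only if $B+Q\subset B$ for some solid closed convex cone $Q\supset\mathbb Rv$.

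**Proof.** For necessity, take $Q=T_v$ and use (H2)-(H4). For sufficiency, we may assume that $B\neq X$, so that $Q\neq X$. Put $m=2$ in case (i). Take $v_1=v$ and $A_j=B_j=v_j+Q$ for $j<m$, where in case (ii) $v_2\in\operatorname{int}Q$ and $v_j=0$ for $2<j<m$. Take $A_m=\emptyset$, $B_m=B$ and $v_m\notin B$, and let all later sets be empty. In case (ii), the tangent sets of $T=Q$ of order at least three equal $X$. Hence (H1)-(H4) hold in both cases. □

In particular, $\mathbb R\times\operatorname{epi}g$ satisfies (ii) for every Lipschitz function $g$ on $\mathbb R^n$. The next example shows how independent the different orders are.

**Example 4.1.** Let $X=\mathbb R^3$, $v_1=(1,0,0)$, $v_2=(0,0,1)$ and $v_m=0$ for $m\ge3$. Put $Q_m=\{(x,y,z)\mid z\ge|y|/m\}$ and $A_1=B_1=Q_1$. For $m\ge2$, put

$$A_m=v_m+Q_{m-1},\qquad B_m=v_m+\Big\{(x,y,z)\ \Big|\ z\ge\frac{|y|}{m-1}-\psi_m\Big(\frac{|y|}{m(m-1)}\Big)\Big\},$$

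where each $\psi_m(s)$ is chosen freely among

$$0,\qquad\min\{s,1\},\qquad\max\{\min\{s,1/2\},\min\{s/2,1\}\}.$$

Each $B_m$ is a union of at most two convex sets containing $A_m$. Moreover, $B_m+Q_{m-1}\subset B_m\subset v_m+Q_m$, $B_2\subset Q_1$ and $v_2\in\operatorname{int}Q_1$. So (H1)-(H4) hold, and one convex set realizes all these sets. We draw three conclusions.

(a) Independently at each order $m\ge2$, the contingent set can be equal to the adjacent set, larger and convex, or nonconvex.

(b) For $m\ge2$, the recession cone $Q_m$ of $A_{m+1}$ is strictly larger than the tangent cone $Q_{m-1}$ of $A_m$ at $v_m$. Thus Cominetti's formula fails at every order from the third on. Dually, the cone of multipliers that are bounded above on $A_m$ shrinks at each of these orders.

(c) The conditions remain valid if $A_m$ is replaced by $\emptyset$ for all $m\ge m_0$, where $m_0\ge2$. So the relations $v_j\in A_j$, $j<m$, do not imply $A_m\ne\emptyset$ at any order $m\geq2$ (compare Remark 6.1 in Ref. 6).

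## 5 Realization Conditions for Problem (2)

In this section, $X=\mathbb R^n$. Uncountably many directions must now be controlled, so we need a uniform estimate in place of Proposition 4.1. Suppose that (S1)-(S4) hold, and fix a unit vector $e\in\operatorname{int}T$. For $p=(v,w)$, write $p(h)=hv+h^2w$.

**Definition 5.1.** Let $P\subset\operatorname{Graph}(A)$ and $R\subset\operatorname{Graph}(B)$ be compact sets containing the origin, and let $0<\epsilon\le1$. A *generator* for $(P,R,\epsilon)$ is a point $p(s)+\mu s^2e$ with

$$p\in P\cup R,\qquad0\le s\le1,\qquad\epsilon\le\mu\le1,\qquad p(s)\in T .$$

We call $p$ its *label* and $s$ its *scale*. Given $h,\phi>0$, the generator is *active* if $p\notin P$ and $\phi h\le s\le h/\phi$.

**Lemma 5.1.** Let $\bar p\notin\operatorname{Graph}(C)$. For all sufficiently small $\phi>0$, we have $\|\bar p(h)-y\|>h^3$ whenever $0<h<\phi$ and $y$ is a convex combination of $n+1$ generators such that

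- none of them is active, if $C=A$;
- the labels of the active ones are within distance $\phi$ of each other, if $C=B$.

**Proof.** Write $\bar p=(\bar v,\bar w)$. All generators lie in $T$, so the claim is clear if $\bar v\notin T$. By (S3), we may thus assume that $\bar v$ is a boundary point of $T$. Choose a nonzero $\lambda\le0$ on $T$ with $\lambda(\bar v)=0$.

Suppose that the claim fails along a sequence $\phi\to0$, whose index we omit. Then there are $h<\phi$, $\bar w_h\to\bar w$ and a convex combination as in the statement with

$$h\bar v+h^2\bar w_h=\sum_{i=0}^n\theta_i\big(p_i(s_i)+\mu_is_i^2e\big),\qquad p_i=(v_i,w_i).$$

Put $t_i=s_i/h$. Applying $\lambda$ gives $\lambda(\bar w_h)\le\epsilon\lambda(e)\sum_i\theta_it_i^2$. Since $\lambda(e)<0$, the sum $\sum_i\theta_it_i^2$ is bounded.

Pass to a subsequence along which $\theta_i$ and $p_i$ converge, $t_i$ converges in $[0,\infty]$, and each $p_i$ is either always or never in $P$. Let $I$ be the set of indices for which $t_i$ has a finite limit. For $i\notin I$, we have $\theta_it_i\to0$ and $\theta_i\to0$. Therefore

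$$h\bar v+h^2\bar w_h=hV+h^2W+\tau,\qquad(V,W)=\sum_{i\in I}\theta_i(t_iv_i,t_i^2w_i),$$

where $\tau\in T$ and $\tau=o(h)$. So $(V,W)$ converges to a point $(\bar v,W^*)$. Since $V\in T$,

$$\bar w_h-W=(V+\tau/h-\bar v)/h\in T_{\bar v}.$$

Thus $\bar w\in W^*+T_{\bar v}$. By (S4), we reach a contradiction if $(\bar v,W^*)\in\operatorname{Graph}(C)$.

This point is a convex combination of the limits of $(t_iv_i,t_i^2w_i)$, $i\in I$. By (S1) and (S2), such a limit is in $\operatorname{Graph}(A)$ if $p_i\in P$ or $t_i\to0$. The other indices in $I$ belong to generators that are active far enough along the sequence. If $C=A$, there are none, and (S1) finishes the proof.

If $C=B$, their labels have a common limit $(v,w)\in R$. Any convex combination of the corresponding limits has the form $(tv,t'w)$ with $t>0$ and $t'\ge t^2$. Since $t^2w\in B(tv)$ and $w\in T_v=T_{tv}$, this point lies in $\operatorname{Graph}(B)$ by (S4). Again (S1) finishes the proof. □

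By (S4), $C(v)=\operatorname{cl}\operatorname{int}C(v)$. Hence, by Lemma 3.1, a convex set $K\ni0$ solves (2) if it has the following two properties.

**(K1)** For $p=(v,w)$ with $w\in\operatorname{int}C(v)$ and $0<\mu\le1$, the point $p(s)+\mu s^2e$ is in $K$ eventually if $C=A$, and frequently if $C=B$.

**(K2)** For $\bar p\notin\operatorname{Graph}(C)$, the point $\bar p(h)$ is outside $K$ frequently if $C=A$, and eventually if $C=B$.

Indeed, (K1) with $v=0$ makes $K$ solid. Note also that every $p$ in (K1) satisfies $p(s)\in T$ eventually, by (S4) and Lemma 3.1 applied to $T$.

We use two facts from Ref. 11. Every semialgebraic set is a finite union of sets given by polynomial equations and strict inequalities. Every set defined from semialgebraic sets by a first-order formula is semialgebraic.

**Theorem 5.1.** Let $A,B:\mathbb R^n\to2^{\mathbb R^n}$ have semialgebraic graphs. Problem (2) has a solution if and only if (S1)-(S4) hold. If they hold and $A=B$, then there is a semialgebraic solution.

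**Proof.** Necessity is Proposition 3.2. For sufficiency, describe each graph by equations and inequalities $g>0$. For $0<r\le1$, replace each $g>0$ by $g\ge r$, impose $\|p\|\le1/r$, and add the origin. This gives semialgebraic families of compact sets $P_r$ and $R_r$, which increase to $\operatorname{Graph}(A)$ and $\operatorname{Graph}(B)$ as $r\to0$. Generators for $(P_r,R_r,r)$ will be called $r$-generators. They are also $r'$-generators for $r'<r$, and those of scale $s$ have norm at most $3s/r$.

*Step 1. There is an integer $N\geq1$ such that, for each $\bar p\notin\operatorname{Graph}(C)$, the conclusion of Lemma 5.1 holds for $r$-generators with $\phi=r^N$ when $r$ is small enough.*

If the conclusion holds for one $\phi$, it holds for all smaller ones. Let $\varphi(\bar p,r)>0$ be the supremum of the valid $\phi\le1$. This function is semialgebraic. For fixed $\bar p$, the graph of $\varphi(\bar p,\cdot)$ has empty interior in the plane. So it lies in the zero set of the product $\Pi(r,\varphi)$ of those defining polynomials which do not vanish identically at this $\bar p$. The degree of $\Pi$ is less than some $N$ independent of $\bar p$.

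After dividing by a power of $\varphi$, we may assume that $\Pi(r,0)\not\equiv0$. On the graph, $|\Pi(r,0)|\le c\,\varphi$ for a constant $c$. Hence $\varphi(\bar p,r)>r^N$ for small $r$.

*Step 2. The case $A=B$.* Take $R_r=P_r$, so that no generator is active. Let $K$ be the convex hull of all $r$-generators of scale at most $r^{3N+5}$, for $0<r\le1$. By Carathéodory's theorem, $K$ is semialgebraic. It satisfies (K1).

Suppose that $\bar p\notin\operatorname{Graph}(A)$ and $\bar p(h)\in K$, where $h=r^{N+1}$ is small. Write $\bar p(h)$ as a convex combination of $n+1$ of the points that define $K$. Replace by $0$ those coming from parameters $r'<r$. This moves the combination by at most $3r^{3N+4}\le h^3$, and leaves a convex combination of $r$-generators. That contradicts Step 1, so (K2) holds.

*Step 3. The general case.* For each $k\ge1$, divide $R_{1/k}$ into finitely many pieces of diameter at most $(k+1)^{-N}$. List all the pieces as $R^1,R^2,\dots$, in order of increasing $k$, and let $k_i$ be the value of $k$ for $R^i$. Then $k_i\le i$, $k_i\le k_{i+1}\le k_i+1$ and $k_i\to\infty$. Put $s_i=2^{-4^i}$.

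The points of *stage* $i$ are the $(1/k_i)$-generators of the following two kinds:

- those with label in $P_{1/k_i}$ and scale at most $s_i$;
- those with label in $R^i$ and scale exactly $s_i$.

Let $K$ be the convex hull of the points of all stages. Each point of $\operatorname{Graph}(B)$ lies in infinitely many pieces, so (K1) holds.

Let $\bar p\notin\operatorname{Graph}(C)$, and suppose that $\bar p(h)\in K$ with $s_{i+1}\le h\le s_i$ and $i$ large. Put $r=1/k_{i+1}$ and $\phi=r^N$. Then $h<\phi$, since $\phi\ge(i+1)^{-N}$. Write $\bar p(h)$ as a convex combination of $n+1$ points of the stages. Points of stages $l\ge i+2$ have norm at most $3ls_l\le s_{i+1}^3\le h^3$. Replacing them by $0$, we obtain a convex combination $y$ of $r$-generators with $\|\bar p(h)-y\|\le h^3$.

An active generator in $y$ is of the second kind. For large $i$, the interval $[\phi h,h/\phi]$ contains at most one of the numbers $s_l$, and then $l\in\{i,i+1\}$. So the active labels lie in a single piece, of diameter at most $(k_i+1)^{-N}\le\phi$. This contradicts Step 1 if $C=B$.

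If $h=s_i^2$, the interval contains no $s_l$, and no generator is active. This contradicts Step 1 if $C=A$. Thus (K2) holds. □

For adjacent sets alone, semialgebraicity can be weakened considerably.

**Theorem 5.2.** Let $A:\mathbb R^n\to2^{\mathbb R^n}$ have a $G_\delta$ graph. Then $A=T_K^{\flat(2)}(0,\cdot)$ for some solid convex set $K\ni0$ if and only if the pair $(A,A)$ satisfies (S1)-(S4) and the set $J=\{(v,w)\mid w\in\operatorname{int}A(v)\}$ is $F_\sigma$.

**Proof.** Suppose that $K$ exists, and take it closed. Proposition 3.2 gives (S1)-(S4). By Lemma 3.1 and its proof, $p\in J$ if and only if there is $k$ such that $p(h)-h^2e/k\in K$ for all $h\in[0,1/k]$. So $J$ is $F_\sigma$.

Conversely, take increasing compact sets $P_k$ with union $J\cup\{0\}$, and increasing compact sets $L_k$ whose union is the complement of $\operatorname{Graph}(A)$. Let $H_k$ be the convex hull of the generators for $(P_k,P_k,1/k)$. By Lemma 5.1 and the compactness of $L_k$, there is $d_k>0$ such that each $\bar p\in L_k$ satisfies $d(\bar p(h),H_k)>d_k$ for some $h\in(0,1/k)$.

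Choose $\delta_l>0$ so that the generators for $(P_l,P_l,1/l)$ of scale at most $\delta_l$ have norm at most $d_k$ for all $k<l$. Let $K$ be the convex hull of all these generators. Then $K\subset H_k+d_k\mathbb B$ for every $k$. So (K1) and (K2) hold for $C=A$, which is all that is needed. □

The graph of $T_K^{(2)}(0,\cdot)$ is always $G_\delta$, by Definition 2.1. Thus the hypothesis of Theorem 5.2 is met by every map coming from a convex set whose two second-order sets coincide in all directions. The following example shows that the hypothesis cannot be omitted. We leave open the description of all solvable data in (2) without a regularity hypothesis.

**Example 5.1.** Let $T\subset\mathbb R^{10}$ be the product of the Lorentz cones in $\mathbb R^3$, $\mathbb R^3$ and $\mathbb R^4$. For $s,t\in(0,1)$, let $a(s)$, $b(t)$ and $z(s,t)$ parametrize distinct extreme rays of the three factors continuously. Let $W$ be the convex cone generated by

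- the set $\operatorname{int}T$;
- all the vectors $a(s)+z(s,t)$ and $b(t)+z(s,t)$;
- the vectors $a(s)$ and $b(t)$ with $s,t$ rational.

Put $A(v)=T_v$ for $v\in W$, and $A(v)=\emptyset$ otherwise. Since $T_v+T_{v'}\subset T_{v+v'}$, the pair $(A,A)$ satisfies (S1)-(S4). The set $W$ is $\sigma$-compact, so $J$ is $F_\sigma$. The vector $c(s,t)=a(s)+b(t)+z(s,t)$ lies in the face of $T$ generated by its three terms. Hence it belongs to $W$ exactly when $s$ or $t$ is rational.

Suppose that $A=T_K^{\flat(2)}(0,\cdot)$ for a solid convex set $K$. The function $\kappa_h(v)=d(hv,K)/h^2$ is convex in $v$, and it tends to $0$ as $h\to0^+$ for $v\in W$. If it stays bounded, the argument of Lemma 3.1 puts a large multiple of $e$ in $A(v)$, so $v\in W$.

By Baire's theorem, there is an open square $\Omega$ on which $\kappa_h(2a+2z)\le1$ and $\kappa_h(2b+2z)\le1$ for all $h$ below a fixed bound. Call the lines $s=\text{const}$ and $t=\text{const}$ with a rational constant *rational lines*. By convexity, on each rational line in $\Omega$ we have $\kappa_h(c)<1$ for all $h$ below a bound depending only on the line. So, for a suitable $h_1>0$, the set

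$$F=\{(s,t)\in\Omega\mid\kappa_h(c(s,t))<1,\ \forall h\in(0,h_1]\}$$

is nonempty and meets every rational line in a relatively open set. It is a $G_\delta$ set covered by the rational lines.

Any point of $F$ on a rational line is a limit of points of $F$ on crossing rational lines, and hence of points of $F$ off the first line. Thus each rational line is nowhere dense in $F$. This contradicts Baire's theorem.

## 6 Third-Order Tangent Sets in All Directions

Each instance of (S1)-(S4) involves only finitely many directions. We now show that the third order admits no characterization of this kind, even for semialgebraic data.

Let $f_0(x)=\|x\|+\|x\|^2$ on the Euclidean plane, and let $K_0=\operatorname{epi}f_0\subset\mathbb R^3$. For $v_i=(u_i,z_i)\in\mathbb R^2\times\mathbb R$, define the semialgebraic map

$$C_3(v_1,v_2)=T^{\flat(3)}_{K_0}(0,v_1,v_2)+(0,\det(u_1,u_2)).$$

**Theorem 6.1.** (i) For every finite set $V\subset\mathbb R^3$, there is a solid convex set $K$, with the same first- and second-order tangent sets at the origin as $K_0$, such that

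$$T_K^{\flat(3)}(0,v_1,v_2)=T_K^{(3)}(0,v_1,v_2)=C_3(v_1,v_2),\qquad\forall v_1\in V,\ v_2\in\mathbb R^3 .$$

(ii) No convex set $K\ni0$ satisfies $T_K^{\flat(3)}(0,v_1,v_2)=C_3(v_1,v_2)$ for all $v_1,v_2$.

**Proof.** (i) Let $\chi$ be a smooth function supported in $[-1,1]$, with $\chi(s)=s$ near $0$. For a unit vector $u$, use the coordinates $\xi=\langle u,x\rangle$ and $\zeta=\det(u,x)$. Put

$$\psi_u(x)=\xi^{5/2}\chi(\zeta/\xi^{3/2})\ \text{ for }\xi>0,\qquad\psi_u(x)=0\ \text{ otherwise}.$$

Let $f=f_0+\sum_u\psi_u$, where $u$ runs over the distinct vectors $u_1/\|u_1\|$ with $(u_1,z_1)\in V$ and $u_1\ne0$.

Write $r=\|x\|>0$ and $d_\perp=\det(x,d)/r$. Then $\nabla^2f_0(x)(d,d)=2\|d\|^2+d_\perp^2/r$. On the support of $\psi_u$, we have $|\zeta|\le\xi^{3/2}$, and hence $d_\zeta^2=O(d_\perp^2+rd_\xi^2)$ for small $r$. Differentiation gives

$$|\nabla^2\psi_u(x)(d,d)|=O(r^{1/2}d_\xi^2+r^{-1/2}d_\zeta^2)=O(r^{1/2})\,\nabla^2f_0(x)(d,d).$$

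So the continuous function $f$ is convex on a small disc about $0$. Let $K$ be its epigraph over this disc. Since $f-f_0=O(r^{5/2})$, the tangent sets of orders one and two are those of $K_0$.

Let $v_1\in V$ and $x(h)=hu_1+h^2u_2+h^3u_3$. If $u_1\ne0$, only the term with $u=u_1/\|u_1\|$ contributes at $x(h)$ for small $h$, and it equals $\xi\zeta$. If $u_1=0$, every term is $O(h^5)$. In both cases,

$$f(x(h))=f_0(x(h))+h^3\det(u_1,u_2)+o(h^3).$$

The functions $f$ and $f_0$ are Lipschitz near $0$, and $f_0(x(h))$ is analytic for small $h\ge0$. So both third-order sets of $K$ equal $C_3(v_1,v_2)$.

(ii) Suppose that $K$ exists. We may take it closed, and it is solid because $C_3(0,0)$ is. For every unit vector $u$, the vector $(0,1/2)$ is interior to

$$C_3((u,1),(0,1))=\{(u_3,z)\mid z\ge\langle u,u_3\rangle\}.$$

By Lemma 3.1, $(hu,f_0(hu)+h^3/2)\in K$ eventually. By Baire's theorem, this holds uniformly for $u$ in some open arc of the unit circle. Thus $(x,f_0(x)+\|x\|^3/2)\in K$ for all small $x$ in an open sector.

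Take a unit vector $u$ in this sector, and the unit vector $u^\perp$ with $\det(u,u^\perp)=1$. For $x(h)=hu+h^2u^\perp$, we have $f_0(x(h))=h+h^2+h^3/2+o(h^3)$. Therefore

$$(0,1)\in T_K^{\flat(3)}(0,(u,1),(u^\perp,1)).$$

However, $(0,z)\in C_3((u,1),(u^\perp,1))$ only when $z\ge3/2$. This is a contradiction. □

## References

[1] HOFFMANN, K.H. and KORNSTAEDT, H.J., *Higher-Order Necessary Conditions in Abstract Mathematical Programming*, Journal of Optimization Theory and Applications, Vol.26, pp.533-568, 1978.

[2] AUBIN, J.P. and FRANKOWSKA, H., *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[3] COMINETTI, R., *Metric Regularity, Tangent Sets, and Second-Order Optimality Conditions*, Applied Mathematics & Optimization, Vol.21, pp.265-287, 1990.

[4] BONNANS, J.F., COMINETTI, R. and SHAPIRO, A., *Second Order Optimality Conditions Based on Parabolic Second Order Tangent Sets*, SIAM Journal on Optimization, Vol.9, pp.466-492, 1999.

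[5] BONNANS, J.F. and SHAPIRO, A., *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[6] LI, S.J., TEO, K.L. and YANG, X.Q., *Higher-Order Optimality Conditions for Set-Valued Optimization*, Journal of Optimization Theory and Applications, Vol.137, pp.533-553, 2008.

[7] PENOT, J.P., *Higher-Order Optimality Conditions and Higher-Order Tangent Sets*, SIAM Journal on Optimization, Vol.27, pp.2508-2527, 2017.

[8] GOROKHOVIK, V.V., *High Order Tangent Vectors to Sets with Applications to Constrained Optimization Problems*, arXiv:2208.05235, 2022.

[9] LE, C.T., *Real Radical Branch Recovery for Second Order Semialgebraic Optimization*, arXiv:2606.06849, 2026.

[10] FERRAROTTI, M., FORTUNA, E. and WILSON, L., *Real Algebraic Varieties with Prescribed Tangent Cones*, Pacific Journal of Mathematics, Vol.194, pp.315-323, 2000.

[11] BOCHNAK, J., COSTE, M. and ROY, M.F., *Real Algebraic Geometry*, Springer, Berlin, 1998.
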